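# Noise-induced synchronization of limit cycle oscillators beyond the linear phase response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the top Lyapunov exponent $\lambda$ of a smooth oscillator with a hyperbolic stable limit cycle, driven by possibly degenerate white noise of amplitude $\epsilon$. No phase reduction is assumed. Let $I$ be the least action of an input that shifts the phase by a phase-dependent amount, and let $V$ be the exponential rate at which the stationary law is confined to the basin of the cycle. We prove that $\lambda<0$ for all small $\epsilon$ whenever $I<V$. The threshold is sharp: for any $0<V<I$ there is an oscillator with $\lambda>0$. If $V>0$ and a phase-dependent response first appears for $m$ pulses, then $\lambda\le\lambda_m\epsilon^{2m}+O(\epsilon^{2m+2})$ with an explicit $\lambda_m<0$. Under an observability condition this is an equality and begins a complete asymptotic expansion. The Teramae–Tanaka formula is the case $m=1$.

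---

Oscillators that do not interact can still fall into step if they receive the same fluctuating input. The effect makes the spike times of a neuron reproducible from trial to trial [1], and it has been invoked for distant animal populations exposed to the same weather [2]. The linear stability of the synchronous state is decided by the top Lyapunov exponent $\lambda$ of a single driven oscillator.

Following early work of Pikovsky [3], Teramae and Tanaka [4] reduced a limit cycle oscillator with weak additive noise of covariance $2\mathbf D$ to an equation for its phase. They obtained

$$\lambda\simeq-\langle \mathbf Z'\cdot \mathbf D\mathbf Z'\rangle\le 0, \tag{1}$$

where $\mathbf Z$ is the phase sensitivity, the prime is the derivative in the phase, and the brackets average over the cycle; see also [5]. Goldobin et al. [6] included amplitude variables and colored noise in a formal second-order calculation. Rigorous results include negativity for generic one-dimensional phase equations [7], the small-noise formula for the Hopf normal form [8], and synchronization of traveling pulses by noise that acts nondegenerately on their position at first order [9].

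Formula (1) gives no sign when the linear response to the noise is independent of the phase. This happens, for instance, when white noise reaches the oscillator through a filter followed by a square-law or threshold element. The sign then depends on amplitudes and higher-order terms, which can produce chaos when the noise or the shear is strong [5,10]. In this paper we treat the unreduced equation in any dimension. We show that any phase dependence of the response, however nonlinear, makes $\lambda$ negative for weak noise, provided it is cheaper to excite than an escape from the basin (Theorem 1). For an oscillator that is exponentially confined to its basin, we then extend (1) to all orders, as an upper bound in general and as an equality under an observability condition (Theorem 2).

Each oscillator obeys the Stratonovich equation

$$dX=F(X)\,dt+\epsilon\sum_j G_j(X)\circ dW_j \tag{2}$$

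with the same finitely many independent Brownian motions $W_j$. Here $X\in\mathbb R^n$, $n\ge2$, and some coordinates may be angles. The vector fields are $C^\infty$, and solutions are assumed not to explode. Vector fields act on functions as derivations, so the generator is $L=F+\epsilon^2\mathcal A$ with $\mathcal A=\frac12\sum_jG_j^2$.

We assume that the flow $\phi_t$ of $F$ has a cycle $\Gamma=\{\gamma(\theta)\}$ of frequency $\omega$ whose nontrivial Floquet multipliers lie inside the unit circle. Its basin $B$ carries a smooth asymptotic phase $\Theta$, with $F\Theta=\omega$ and $\Theta(\gamma(\theta))=\theta$. Moreover, $\phi_t-\gamma(\Theta+\omega t)$ tends to zero exponentially with all its derivatives, uniformly on compact subsets of $B$ [11]. We write $T_tf=f\circ\phi_t$. Throughout, $\epsilon$ is sufficiently small, and positive constants $c,C$ do not depend on it.

For each $\epsilon$, let $\mu_\epsilon$ be any stationary law of (2) that integrates the weight

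$$w=1+|DF|+\sum_j\big(|DG_j|^2+|G_j||D^2G_j|\big).$$

Start $X$ from $\mu_\epsilon$, let $DX_t$ be its derivative in the initial point, and put $\lambda=\lim_{t\to\infty}t^{-1}\mathbb E\log\|DX_t\|$. The limit exists by subadditivity. It is the almost sure top exponent if $\mu_\epsilon$ is ergodic.

Two numbers will govern the sign of $\lambda$. The first is

$$V=\sup_K\ \liminf_{\epsilon\to0}\,[-\epsilon^2\log\tau(K)],\qquad \tau(K)=\int_{K^c}w\,d\mu_\epsilon, \tag{3}$$

where $K$ ranges over compact subsets of $B$. Some confinement of this kind is needed, since weak noise could otherwise carry the oscillator to another attractor.

For the second, replace $\epsilon\,dW_j$ by $u_j(t)\,dt$ with $u\in L^2[0,t_0]$, for any $t_0$. If the solution starting at $\gamma(\theta)$ stays in $B$, let $\Phi_u(\theta)$ be the value of $\Theta$ at its endpoint. Set

$$I=\inf\Big\{\tfrac12\int_0^{t_0}|u|^2dt:\ \Phi_u'(\theta)\ne1\text{ for some such }\theta\Big\}, \tag{4}$$

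with $I=\infty$ if there is no such input.

To follow a tangent vector $v$, we lift each vector field $Y$ to $(Y,DY\,v)$ and keep the same symbols for the lifted operators. Regarding $d\varphi$ as the function $(x,v)\mapsto d\varphi(x)v$, we have

$$Y\,d\varphi=d(Y\varphi). \tag{5}$$

The pair $\hat X=(X,[v])$ is a diffusion on the projective bundle $P$. The lifted deterministic flow has the stable hyperbolic cycle $\hat\Gamma=\{(\gamma,[\gamma'])\}$, with basin $\hat B=\{x\in B,\ d\Theta\neq0\}$. This holds because $d\Theta$ is conserved while the projection $\pi v=v-\omega^{-1}d\Theta(v)F$ decays exponentially.

We use the Furstenberg–Khasminskii formula [12] in the following form. There is a stationary law $\nu$ of $\hat X$, with marginal $\mu_\epsilon$, such that

$$\lambda=\int L\rho\,d\nu\qquad\text{whenever }\rho-\log|v|\in C^2_c(P). \tag{6}$$

To see this, take $v_0$ uniform on the unit sphere and independent of everything else. Then $\mathbb E\log|v_t|$ differs from $\mathbb E\log\|DX_t\|$ by a bounded amount. Let $\nu$ be a limit point of the time-averaged laws of $\hat X$. These laws all have marginal $\mu_\epsilon$, and $|L\log|v||\le Cw$. Itô's formula thus gives (6) for $\rho=\log|v|$. The general case follows because $\int Lh\,d\nu=0$ for $h\in C_c^2(P)$.

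Our first step is to construct, for any open $U$ with compact closure in $B$ and any $k\ge3$, a phase $\Theta_\epsilon$ such that

$$L\Theta_\epsilon=\text{const on }U,\qquad\|\Theta_\epsilon-\Theta\|_{C^k(U)}\le C\epsilon^2. \tag{7}$$

This is the equation of the mean-return-time phase [13]. We need it for degenerate noise and with bounds uniform in $\epsilon$, and we obtain it by an estimate in the spirit of [14].

Choose a compact, forward invariant $K'\subset B$ whose interior contains $\bar U\cup\Gamma$. Cut off $F$, the $G_j$ and the function $\mathcal A\Theta$ outside a neighborhood of $K'$, and regard them as defined on a large flat torus. Let $Q\ge0$ be smooth, zero near $\bar U\cup\Gamma$, and equal to a constant $Q_0$ off $K'$. Put

$$\mathcal T_t\chi=e^{-\int_0^tQ\circ\phi_{t'}\,dt'}\,\chi\circ\phi_t.$$

We claim that for $s$ large, and suitable $Q_0$ and $t_0$, the Sobolev norms satisfy

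$$\|\mathcal T_{t_0}\chi\|_s\le\tfrac12\|\chi\|_s+C\big(\|F\chi\|_{s-1}+\|\chi\|_{s-1}\big). \tag{8}$$

Only the term in which $D^s\chi$ is evaluated on $s$ vectors of the form $D\phi_{t_0}v$ needs attention. A trajectory spends a time $t_1$ outside $K'$ and the rest inside. If it ends in $K'$, split each of these vectors into its $\pi$-part and a multiple of $F$. The terms containing $F$ are bounded by the last two norms in (8). In either case, the remaining term is at most

$$C_s\,e^{-Q_0t_1}e^{s[c_1t_1-c(t_0-t_1)]}\,|D^s\chi|\circ\phi_{t_0},\qquad c_1=\sup|DF|.$$

Take $Q_0=s(c_1+c)$. Since $|\det D\phi_{t_0}|\ge e^{-nc_1t_0}$, this term has $L^2$ norm at most $C_se^{(nc_1/2-sc)t_0}\|\chi\|_s$. Choose $s$ with $sc>nc_1/2$ and $s>k+1+n/2$, and then $t_0$ large. This proves (8).

Now use the equivalent scalar product $(\chi,\psi)_*=\int_0^{t_0}(\mathcal T_t\chi,\mathcal T_t\psi)_s\,dt$. By (8),

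$$2((F-Q)\chi,\chi)_*=\|\mathcal T_{t_0}\chi\|_s^2-\|\chi\|_s^2\le-\tfrac12\|\chi\|_s^2+C\big(\|F\chi\|^2_{s-1}+\|\chi\|^2_{s-1}\big).$$

After a change of variables, $(\chi,\psi)_*$ is the integral of a smooth bilinear expression in derivatives of order at most $s$. For a smooth vector field $Y$, integration by parts therefore gives $|(Y\chi,\psi)_*+(\chi,Y\psi)_*|\le C\|\chi\|_s\|\psi\|_s$, and likewise in $H^{s-1}$. Hence

$$(Y^2\chi,\chi)_*\le-\|Y\chi\|_*^2+C\|Y\chi\|_s\|\chi\|_s\le C\|\chi\|_s^2,$$

$$(F\chi,Y^2\chi)_{s-1}=-(FY\chi,Y\chi)_{s-1}+O(\|\chi\|_s^2)=O(\|\chi\|_s^2).$$

Apply these to the $G_j$ and the coordinate fields, and put $\mathcal L=L-Q+\delta\Delta$ with $0<\delta\le\epsilon^2$. The second estimate gives

$$\|F\chi\|_{s-1}^2\le C\big(\|\mathcal L\chi\|_{s-1}^2+\|\chi\|_{s-1}^2+\epsilon^2\|\chi\|_s^2\big).$$

Together with the first estimate and the bound on $((F-Q)\chi,\chi)_*$, this yields

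$$\|\chi\|_s\le C\big(\|\mathcal L\chi\|_s+\|\chi\|_{s-1}\big). \tag{9}$$

Fix $x_0\in\Gamma$. For smooth $\chi$ and real $\varpi$ we then have, uniformly in $\epsilon$ and $\delta$,

$$\|\chi\|_s+|\varpi|\le C\big(\|\mathcal L\chi-\varpi\|_s+|\chi(x_0)|\big). \tag{10}$$

Otherwise, (9) and Rellich's theorem would produce, as $\epsilon\to0$, a nonzero pair with $(F-Q)\chi=\varpi$ and $\chi(x_0)=0$. Periodicity on $\Gamma$ forces $\varpi=0$ and $\chi|_\Gamma=0$. Every trajectory either converges to $\Gamma$ or remains where $Q=Q_0$. Thus $\chi=\mathcal T_t\chi\to0$, a contradiction.

Since $\mathcal L$ is elliptic, the map $(\chi,\varpi)\mapsto(\mathcal L\chi-\varpi,\chi(x_0))$ has index zero. By (10) it is bijective. Solve $\mathcal L\chi-\varpi=-\epsilon^2\mathcal A\Theta$ with $\chi(x_0)=0$, and let $\delta\to0$ along a subsequence. Then $\Theta_\epsilon=\Theta+\chi$ satisfies (7).

We next turn (7) into a bound on $\lambda$. Fix a compact neighborhood $K\subset B$ of $\Gamma$, a set $U\supset K$ as above, and a number $R>0$. Put $\ell=d\Theta_\epsilon$ and $g_j=G_j\log|\ell|$. By (5) and (7), $L\ell=0$ over $U$. Therefore

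$$L\log|\ell|=-\tfrac12\epsilon^2|g|^2. \tag{11}$$

This exact identity is the source of the negative sign. It cannot be inserted in (6) directly, because $\ell$ vanishes in some directions. In those directions we use the transverse contraction instead.

Define

$$N=\int_0^\infty|D\phi_t\,\pi v|^2dt,\qquad \eta=\tfrac12\log N,\qquad q=\eta-\log|\ell|,\qquad\alpha_j=G_j\eta.$$

Then $FN=-|\pi v|^2$. Over $U$, $N$ is comparable to $|\pi v|^2$, and $\ell^2+N$ is comparable to $|v|^2$. So there are constants $\kappa>0$ and $C_0$ such that $L\eta\le-\kappa$ and $|\alpha|\le C_0$ wherever $q\ge-1$.

Choose $\delta\in(0,1]$ with $\delta C_0^2\le\kappa/4$, and then $b>2R/\delta$. Define an increasing $C^2$ function $\xi$, zero for $q\le-1$, by

$$\xi'(q)=\beta(q)\,e^{-\Psi(q)/\epsilon^2},\qquad\Psi(q)=\frac{\delta}{2b}(b-q)_+^2,$$

where $\beta$ rises smoothly from $0$ at $q=-1$ to $1$ at $q=0$. The chain rule gives

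$$L\xi(q)=\xi'\,\big(L\eta+\tfrac12\epsilon^2|g|^2\big)+\tfrac12\epsilon^2\xi''\,|\alpha-g|^2. \tag{12}$$

On $\{q\le b\}$ we have $|g|\le C_b$. For $q\le0$, (12) is at most $e^{-R/\epsilon^2}$, because $\Psi(0)>R$. For $0\le q\le b$ we have $|\Psi'|\le\delta$, so (12) is at most $\xi'(-\kappa/2+|\Psi'||g|^2)$. This is nonpositive unless $|\Psi'|>\kappa/(2C_b^2)$, and in that case $\Psi\ge c$. Thus

$$L\xi(q)\le e^{-c/\epsilon^2}|g|^2+e^{-R/\epsilon^2}\qquad(q\le b). \tag{13}$$

The function $\rho_0=\log|\ell|+\xi(q)$ equals $\eta+\text{const}$ for $q\ge b$. It is therefore $C^2$ across $\ell=0$, and $L\rho_0\le-\kappa$ in that region. Also $\rho_0-\log|v|$, $G_j\rho_0$ and $L\rho_0$ are bounded uniformly in $\epsilon$. Apply (6) to $\rho=\log|v|+\zeta\,(\rho_0-\log|v|)$, where $\zeta\in C_c^\infty(U)$ equals one near $K$. Write

$$\mathcal K=\{x\in K,\ q\le b\},\qquad p=\nu(\mathcal K^c).$$

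From (11) and (13) we obtain

$$\lambda\le-\Big(\frac{\epsilon^2}2-e^{-c/\epsilon^2}\Big)\int_{\mathcal K}|g|^2d\nu-\kappa p+C\tau(K)+e^{-R/\epsilon^2}. \tag{14}$$

The set $\mathcal K$ lies in a compact subset of $\hat B$ that does not depend on $\epsilon$. For $K$ and $R$ large it contains any prescribed compact subset of $\hat B$.

Integrals over $\mathcal K$ can be expanded by the adjoint method of [15]. Multiplying a function $h$ by a cutoff and using stationarity gives

$$\int_{\mathcal K}Lh\,d\nu=O(p\,\|h\|_{C^2}), \tag{15}$$

with the norm taken on a fixed compact neighborhood of $\mathcal K$.

For smooth $f$ on $\hat B$, let $\langle f\rangle$ be its mean over $\hat\Gamma$. Let $\mathcal Sf$ be the unique smooth solution of $F\mathcal Sf=\langle f\rangle-f$ with $\langle\mathcal Sf\rangle=0$. If $f$ vanishes on $\hat\Gamma$, then $\mathcal Sf=\int_0^\infty T_tf\,dt$, and the integrand decays exponentially with all derivatives. A general $f$ differs from such a function by a function of $\Theta$, for which the equation is solved by one integration. Since $L\mathcal Sf=\langle f\rangle-f+\epsilon^2\mathcal{AS}f$, iterating (15) yields

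$$\int_{\mathcal K}f\,d\nu=\sum_{k<M}\epsilon^{2k}\langle(\mathcal{AS})^kf\rangle+O(\epsilon^{2M}+p). \tag{16}$$

Suppose now that $I<a<V$. Choose an input of action $a'<a$ with $\Phi_u'(\theta_0)\ne1$. Along the lifted path that starts at $(\gamma(\theta_0),\gamma'(\theta_0))$, the function $d\Theta$ moves continuously from $1$ to $\Phi'_u(\theta_0)$. After shortening $t_0$, we may assume that it stays positive and ends at a value other than $1$. Take $K$ and $R\ge a$ so large that $\tau(K)\le e^{-a/\epsilon^2}$ and $\mathcal K$ contains a fixed neighborhood of this path.

Let $O$ be a small neighborhood of the starting point. For a small fixed $c_2>0$, consider the event that $\hat X$ stays in $\mathcal K$ up to time $t_0$ and $\big|\log|\ell_{t_0}/\ell_0|\big|\ge c_2$. If $W$ is shifted by $\epsilon^{-1}\int u\,dt$, this event has probability tending to one, uniformly over initial points in $O$. By the Cameron–Martin formula, as in the large deviation lower bound [16], its original probability is at least $\frac12e^{-a'/\epsilon^2-C/\epsilon}$.

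Apply (16), with $M=1$, to a bump function supported in $O$. It shows that either $p\ge c$ or $\nu(O)\ge c$. In the first case (14) gives $\lambda\le-\kappa c/2$. In the second case, run $\hat X$ from $\nu$. On the event above, (11) identifies $\log|\ell_{t_0}/\ell_0|$ with

$$\epsilon\int_0^{t_0}1_{\mathcal K}\,g\cdot dW-\frac{\epsilon^2}2\int_0^{t_0}1_{\mathcal K}\,|g|^2dt.$$

This variable has mean square at most $C\epsilon^2\int_{\mathcal K}|g|^2d\nu$. Hence

$$\epsilon^2\int_{\mathcal K}|g|^2d\nu\ge c\,e^{-a'/\epsilon^2-C/\epsilon},$$

and the first term of (14) dominates the two errors. This proves part (b) of the following theorem.

**Theorem 1.** *Consider (2) under the assumptions above, with any family $\mu_\epsilon$ of stationary laws integrating $w$.*

*(a) If $0<a<V$, then $\lambda\le e^{-a/\epsilon^2}$ for all small $\epsilon$.*

*(b) If $I<V$, then for every $a>I$ we have $\lambda\le-e^{-a/\epsilon^2}<0$ for all small $\epsilon$.*

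*(c) If $I=\infty$, then for a solution started at $(\gamma(\theta),\gamma'(\theta))$, the infinitesimal phase difference $d\Theta(v_t)$ is almost surely constant until $X_t$ leaves $B$.*

Part (a) is immediate from (14). In part (c), $d\Theta(v_t)=1$ for every piecewise linear approximation of $W$, as long as the solution stays in $B$. The Wong–Zakai theorem, localized to compact subsets of $B$, gives the claim.

To find the size of $\lambda$, we resolve the response into pulses. For delays $s_i\ge0$, set

$$Z_{j_1\dots j_k}(\theta;s_1,\dots,s_{k-1})=\big(G_{j_1}T_{s_1}G_{j_2}\cdots T_{s_{k-1}}G_{j_k}\Theta\big)(\gamma(\theta)). \tag{17}$$

This is the mixed derivative of the asymptotic phase in the strengths of $k$ successive pulses; compare [17]. Let $m\le\infty$ be the least $k$ for which one of these functions depends on $\theta$. Put

$$r=\log|d\Theta|,\qquad\lambda_k=\langle(\mathcal{AS})^{k-1}\mathcal Ar\rangle. \tag{18}$$

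From now on we assume $V>0$ and fix $K$ with $\tau(K)$ exponentially small. Since $Fr=0$, identity (11) reads

$$-\tfrac12\epsilon^2|g|^2=\epsilon^2\mathcal Ar+L\log(\ell/d\Theta).$$

By (7), the last logarithm is $O(\epsilon^2)$ in $C^2$ near $\mathcal K$. Thus (15) and (16) give

$$-\frac{\epsilon^2}{2}\int_{\mathcal K}|g|^2d\nu=\sum_{k\le M}\lambda_k\epsilon^{2k}+O(\epsilon^{2M+2}+\epsilon^2p).$$

The term $-\kappa p$ in (14) absorbs the error $\epsilon^2p$. Hence $\lambda\le\sum_{k\le M}\lambda_k\epsilon^{2k}+O(\epsilon^{2M+2})$.

We now locate the first nonzero coefficient. Suppose $m<\infty$; if $m=\infty$, the vanishing argument below works with any finite number in its place. Call $T_{s_0}G_{j_1}T_{s_1}\cdots G_{j_i}T_{s_i}$ a chain of length $i$. Say that a function on $\hat B$ has *order* $k$ if every chain of length less than $k$ sends it to a function vanishing on $\hat\Gamma$. This is no condition if $k\le0$. Orders add under products, by the Leibniz rule. They are preserved by $T_s$ and $\mathcal S$, and $G_j$ lowers them by at most one. We give $\epsilon$ order one, so that a formal series $\sum\epsilon^{2i}f_i$ has order $k$ if each $f_i$ has order $k-2i$.

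The formal counterpart of $\Theta_\epsilon$ is $\tilde\Theta=\sum_{i\ge0}\epsilon^{2i}(\mathcal{SA})^i\Theta$. Its terms depend on $x$ alone, and $L\tilde\Theta$ is constant. Let $\mathcal C_k$ be the class of functions $\varphi(x)$ that every chain of length less than $k$ makes constant on $\Gamma$. For such $\varphi$, the quotient $d\varphi/d\Theta$ has order $k$, by (5) and the Leibniz rule. The operator $\mathcal S$ preserves $\mathcal C_k$, because for $k\ge1$ it acts there as $\int_0^\infty T_t(\varphi-\langle\varphi\rangle)\,dt$.

By the definition of $m$, we have $G_j\Theta\in\mathcal C_{m-1}$. Hence $(\mathcal{SA})^i\Theta\in\mathcal C_{m-2i}$ for $i\ge1$. It follows that the series $h=\log(d\tilde\Theta/d\Theta)$ has order $m$, and $\tilde g_j=G_j(r+h)$ has order $m-1$.

Define the formal mean $\mathcal Mf=\sum_k\epsilon^{2k}\langle(\mathcal{AS})^kf\rangle$. It annihilates $Lh$, since $\langle Fh\rangle=0$ and $\mathcal SFh=\langle h\rangle-h$. As in (11), $L(r+h)=-\frac12\epsilon^2|\tilde g|^2$. Applying $\mathcal M$ gives

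$$\sum_k\lambda_k\epsilon^{2k}=-\tfrac12\epsilon^2\,\mathcal M|\tilde g|^2. \tag{19}$$

If $f$ has order $2k$, then $\mathcal Mf$ has no terms below $\epsilon^{2k}$. Therefore $\lambda_k=0$ for $k<m$.

To evaluate $\lambda_m$, cut off the $G_j$ outside a compact neighborhood of $\hat\Gamma$ in $\hat B$. This changes the formulas only by functions that vanish near $\hat\Gamma$, and these have every order. Start $\hat X$ on $\hat\Gamma$ with a uniformly distributed phase $\theta$. It then stays in a compact subset of $\hat B$. Itô's formula for $T_{t-s}f(\hat X_s)$ gives

$$f(\hat X_t)=T_tf(\hat X_0)+\epsilon\sum_j\int_0^tG_jT_{t-s}f(\hat X_s)\,dW_j+\epsilon^2\int_0^t\mathcal AT_{t-s}f(\hat X_s)\,ds. \tag{20}$$

Let $f$ be a polynomial in $\epsilon^2$ of order $2k$. Taking expectations in (20) and iterating shows that $\epsilon^{-2k}\mathbb Ef(\hat X_t)\to c_f(t)$, locally uniformly in $t$. Here $c_f(t)$ is obtained from the coefficient of $\epsilon^{2k}$ in $\mathcal Mf$ by writing each $\mathcal S$ as $\int T_s\,ds$ and restricting the sum of the times to at most $t$. Each $T_s$ acts on a function vanishing on $\hat\Gamma$. The integrals therefore converge absolutely, and $c_f(t)$ tends to that coefficient as $t\to\infty$.

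Next apply (20) repeatedly to the integrands of

$$r_t=\epsilon\sum_j\int_0^tG_jr(\hat X_s)\,dW_j+\epsilon^2\int_0^t\mathcal Ar(\hat X_s)\,ds.$$

Since $G_jr=d(G_j\Theta)/d\Theta$ has order $m-1$, all terms below $\epsilon^m$ vanish. On $\hat\Gamma$, a chain of length $m-1$ applied to this quotient gives the $\theta$-derivative of (17), again by (5) and the Leibniz rule. Thus $\epsilon^{-m}r_t$ converges in $L^2$ to

$$J_t=\sum_{j_1,\dots,j_m}\ \int\limits_{0<t_1<\dots<t_m<t}Z'_{j_1\dots j_m}(\theta+\omega t_1;\,t_2-t_1,\dots,t_m-t_{m-1})\circ dW_{j_1}(t_1)\cdots\circ dW_{j_m}(t_m). \tag{21}$$

The Stratonovich integral has its usual meaning. It is the iterated Itô integral plus all terms in which disjoint adjacent pairs $dW_j\,dW_{j'}$ are replaced by $\frac12\delta_{jj'}dt$ at equal times. These extra terms are the contributions of $\mathcal A$ in (20).

Truncate $h$ after $\epsilon^{2m}$. Itô's formula gives

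$$r_t+h(\hat X_t)-h(\hat X_0)=\epsilon\int_0^t\tilde g(\hat X_s)\cdot dW+O(\epsilon^{2m})\quad\text{in }L^2,$$

because the drift has order $2m$. Divide by $\epsilon^m$ and let $\epsilon\to0$. The function $c_{h^2}(t)$ is bounded, so $(\mathbb EJ_t^2)^{1/2}$ differs from $\big(\int_0^tc_{|\tilde g|^2}\,ds\big)^{1/2}$ by a bounded amount. By (19), $\mathbb EJ_t^2/t\to-2\lambda_m$.

Given $\theta$, the $m$-fold Itô integral in (21) is orthogonal to the other terms, which belong to lower Wiener chaoses. Its mean square divided by $t$ increases to the sum in (23) below. There is no other term if $m=1$. If $m=2$, the only other term is $\frac12\sum_j\int_0^tZ'_{jj}(\theta+\omega s;0)\,ds$, which is bounded.

It remains to match the upper bound from below. Call the oscillator *observable from its phase* if, at each point of $\Gamma$, the differentials $d(\mathcal W\Theta)$ span $\mathbb R^n$. Here $\mathcal W$ ranges over all finite products of $F$ and the $G_j$, including the empty product. This is the rank condition of Hermann and Krener [18]. We show that it implies $p=O(\epsilon^\infty)$, meaning that $p$ is smaller than every power of $\epsilon$. That suffices: taking $\rho=r$ near $\mathcal K$ in (6) and using (16) gives

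$$\lambda=\sum_{k\le M}\lambda_k\epsilon^{2k}+O\big(\epsilon^{2M+2}+p+\tau(K)\big).$$

First multiply $\xi'$ by a smooth nonincreasing factor that falls from $1$ to $0$ on $[b+1,b+2]$, and call the resulting bounded primitive $\xi_1$. By (12) and (13), $L\xi_1(q)$ is bounded above by an exponentially small constant for $q\le b$, by $-\kappa/2$ on $[b,b+1]$, and by zero beyond. Integrating $L(\zeta\xi_1)$ shows that the shell $\{x\in K,\ b\le q\le b+1\}$ has mass $O(\epsilon^\infty)$. Put $\mathcal D=\{x\in K,\ q>b\}$. Cutting off inside the shell, we get $\int_{\mathcal D}Lf\,d\nu=O(\epsilon^\infty)$ for every $f$ that is bounded in $C^2$ on $\{x\in U,\ q\ge b\}$.

Call a function $\psi$, odd and homogeneous of degree zero in $v$, *negligible* if $\int_{\mathcal D}\psi^2d\nu=O(\epsilon^\infty)$. The function $\psi_0=e^{-\eta}\ell$ is negligible, because (11) gives

$$L\psi_0^2=\psi_0^2\big(-2L\eta-2\epsilon^2|\alpha|^2+\epsilon^2|g-2\alpha|^2\big)\ge\kappa\psi_0^2$$

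where $\ell\ne0$, and the inequality extends by continuity.

Negligibility passes to derivatives, much as in Norris's lemma [19]. Integrate the identities

$$L\psi^2=2\psi L\psi+\epsilon^2\sum_j(G_j\psi)^2,\qquad L(\psi L\psi)=(L\psi)^2+\psi L^2\psi+\epsilon^2\sum_jG_j\psi\,G_jL\psi$$

over $\mathcal D$ and use the Cauchy–Schwarz inequality. If $\psi$ is negligible and has enough uniformly bounded derivatives, then $G_j\psi$ and $L\psi$ are negligible. So is $F\psi=L\psi-\epsilon^2\mathcal A\psi$. By (5) and induction, $e^{-\eta}d(\mathcal W\Theta_\epsilon)$ is negligible for any finite list of products $\mathcal W$, provided $k$ in (7) is large enough.

By observability and compactness, the list can be chosen so that the squares of these functions sum to at least $c$ over a fixed neighborhood $O'$ of $\Gamma$. So the part of $\mathcal D$ over $O'$ has mass $O(\epsilon^\infty)$. Finally, (16) holds for $X$ itself, with $\mu_\epsilon$, $K$ and $\tau(K)$ in place of $\nu$, $\mathcal K$ and $p$. Applied to a nonnegative function that vanishes near $\Gamma$ and equals one off $O'$, it gives $\mu_\epsilon(K\setminus O')=O(\epsilon^\infty)$. Thus $p=O(\epsilon^\infty)$, and we have proved the following.

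**Theorem 2.** *In the setting of Theorem 1, assume $V>0$. For every $M$, with the coefficients (18),*

$$\lambda\le\sum_{k=1}^M\lambda_k\epsilon^{2k}+O(\epsilon^{2M+2}). \tag{22}$$

*Equality holds in (22) if the oscillator is observable from its phase. The coefficients $\lambda_k$ with $k<m$ vanish. If $m<\infty$, then*

$$\lambda_m=-\lim_{t\to\infty}\frac{\mathbb EJ_t^2}{2t}\ \le\ -\frac12\sum_{j_1,\dots,j_m}\int_{[0,\infty)^{m-1}}\big\langle Z'_{j_1\dots j_m}(\,\cdot\,;s)^2\big\rangle\,ds\ <\ 0, \tag{23}$$

*and the first inequality in (23) is an equality for $m=1$ and $m=2$.*

For $m=1$ and constant $G_j$, with $2\mathbf D=\epsilon^2\sum_jG_jG_j^{\mathsf T}$, formula (23) reduces to (1).

If the vector fields are real analytic, then so is $\Theta$, and $m=\infty$ forces $I=\infty$. Indeed, differentiating (17) in the delays and the phase shows that every product $\mathcal W$, applied to $d\Theta-1$, vanishes at $(\gamma,\gamma')$. By analyticity, the common zero set of these functions over $B$ is invariant under constant inputs. Piecewise constant inputs are dense in $L^2$, so $I=\infty$. An analytic oscillator with $V>0$ therefore either has $\lambda\le-c\,\epsilon^{2m}$ for some finite $m$, or conserves infinitesimal phase differences as in Theorem 1(c).

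The possible rates are illustrated by an oscillator that receives filtered noise through a nonlinearity $H$:

$$\dot\theta=\omega+H(z)\sin\theta,\qquad dz=-z\,dt+\epsilon\,dW. \tag{24}$$

For the choices of $H$ below, the basin is the whole cylinder. The stationary density of $z$ is proportional to $e^{-z^2/\epsilon^2}$, so $V=\infty$.

First let $H=z^m$ with $m\ge2$. Then

$$\Theta=\theta+z^m\vartheta(\theta)+O(z^{2m}),\qquad\vartheta(\theta)=\int_0^\infty e^{-mt}\sin(\theta+\omega t)\,dt.$$

Formula (1) gives zero, and the first phase-dependent response needs exactly $m$ pulses. On $\Gamma$, the functions $G^{m-1}\Theta$ and $FG^{m-1}\Theta$ have differentials $m!\,\vartheta\,dz$ and $m!\,(\omega\vartheta'-\vartheta)\,dz$. These never vanish together, so the oscillator is observable, and every power $\epsilon^{2m}$ occurs. For $m=2$ we have $Z=2e^{-s}\vartheta(\theta+\omega s)$, and

$$\lambda=-\frac{\epsilon^4}{2(4+\omega^2)}+O(\epsilon^6).$$

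This agrees with the formal result of [6] if the fluctuating part of $z^2$ is regarded as a colored noise.

Next let $H$ be a smooth threshold function, bounded with its derivative, zero for $z\le1$ and positive for $z>1$. All the $\lambda_k$ vanish. Reaching $z=1$ requires action at least $1$, and any larger action suffices. A brief passage above the threshold while $\cos\theta>0$ gives $\Phi'_u>1$. Thus $I=1$, and Theorem 1 gives $\lambda<0$. Following the vector $\partial_\theta$ also shows that $\lambda\ge-\int H\,d\mu_\epsilon\ge-Ce^{-1/\epsilon^2}$. Hence $\epsilon^2\log|\lambda|\to-1$, and the rate in Theorem 1(b) cannot be improved.

When $I>V$, arbitrarily weak noise can destabilize the synchronous state. Take two complex amplitudes $A_1,A_2$ and an angle $z$ that obeys $dz=-E'(z)\,dt+\epsilon\sigma(z)\circ dW$. The tilted potential $E$ has two critical points per turn, a nondegenerate minimum $z_0$ followed by a nondegenerate maximum $z_1$. Put $V_0=2[E(z_1)-E(z_0)]$. Let $\sigma=1$ on an arc around $[z_0,z_1]$. On another, long arc let $\sigma=0$ and $E'=-1$, so that this arc can be crossed in one direction only. The amplitudes obey

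$$\dot A_1=(1+i-|A_1|^2)A_1,\qquad\dot A_2=-A_2, \tag{25}$$

except in a gate at the start of the long arc. There (25) is smoothly switched off. The flow $\dot A_2=A_1^2$, followed by a linear flow that exchanges the amplitudes, then applies the map $(A_1,A_2)\mapsto(A_1^2+A_2,A_1)$. The limit cycle is $z=z_0$, $|A_1|=1$, $A_2=0$.

Put $\theta=\arg A_1$. At the entrance of the gate, consider states and tangent vectors with

$$\big||A_1|-1\big|+|A_2|\le\delta,\qquad dz=0,\qquad\big|d|A_1|\big|+|dA_2|\le\delta\,|d\theta|.$$

For small $\delta$, the gate multiplies $d\theta$ by at least $3/2$. The flow (25) conserves $d\theta$. If the arc is long enough, it also restores these conditions before the next gate. This is the mechanism of Smale's solenoid. The states and directions swept out have a compact, forward invariant closure, which carries a stationary law. For that law $\lambda\ge\Omega_\epsilon\log(3/2)$, where $\Omega_\epsilon$ is the mean number of turns of $z$ per unit time.

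All states in this compact set with $z\ne z_1$ lie in $B$. The explicit stationary density of $z$ gives Kramers' estimates [16]. These say that $\Omega_\epsilon=e^{-(V_0+o(1))/\epsilon^2}$, and that small neighborhoods of $z_1$ have mass decaying at exponential rates arbitrarily close to $V_0$. So $V\ge V_0$. Comparison with Theorem 1(a) gives $V=V_0$ and

$$\lambda=e^{-(V+o(1))/\epsilon^2}>0.$$

Here $I=\infty$, since an input cannot reach the gate without crossing $z=z_1$, which lies outside $B$.

To obtain any finite value $I_0>V_0$ of $I$, add $H(z)\sin\theta$ to the angular velocity of $A_1$ near $|A_1|=1$. Take for $H\ge0$ a small bump to the left of $z_0$, inside $\{\sigma=1\}$, whose support begins at the height $2[E-E(z_0)]=I_0$. As in the threshold example, $I=I_0$. Because $I_0>V_0$, the same density shows that the mean time per turn spent in the bump stays bounded as $\epsilon\to0$. For small $H$ the conditions at the gate are still restored, and $\lambda\ge\frac12\Omega_\epsilon\log(3/2)$. Thus every pair $0<V<I\le\infty$ occurs with a positive exponent, and the bound in Theorem 1(a) is attained.

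Two earlier lines of work deserve comparison. First, for independent random circle diffeomorphisms close to Diophantine rotations, Malicet [20] expressed the leading term of $\lambda$ as minus a mean square. He also showed that $|\lambda|$ measures the obstruction to a conjugacy with rotations. That is the closest precedent for the dichotomy in Theorem 1. For an oscillator, the amplitudes give the phase a memory and the noise can fold the cycle, so the dynamics is not a product of independent circle diffeomorphisms. The identity (11) and the estimate (14) take the place of that structure.

Second, shear-induced chaos [8,10] gives $\lambda>0$ when the noise is strong enough for the given shear. Our results concern the opposite limit, in which the oscillator is fixed and the noise tends to zero. There, under the hypothesis $V>0$, a positive exponent is at most exponentially small and can occur only if $I\ge V$.

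In summary, weak common noise linearly stabilizes the synchronous state of a smooth, hyperbolic limit cycle oscillator whenever $I<V$, even if its linear phase response is constant or zero. For a confined oscillator that is observable from its phase, and whose response first depends on the phase at $m$ pulses, the rate is $|\lambda_m|\epsilon^{2m}$ to leading order. These results concern linear stability and do not exclude the formation of several clusters [21]. The borderline case $I=V$, and a matching lower bound without observability, are not settled here.

**References**

[1] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[2] B. T. Grenfell et al., Nature **394**, 674 (1998).

[3] A. S. Pikovsky, Radiophys. Quantum Electron. **27**, 390 (1984).

[4] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).

[5] D. S. Goldobin and A. Pikovsky, Phys. Rev. E **71**, 045201(R) (2005).

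[6] D. S. Goldobin, J. Teramae, H. Nakao, and G. B. Ermentrout, Phys. Rev. Lett. **105**, 154101 (2010).

[7] Y. Sato, T. S. Doan, N. T. The, and H. T. Tuan, arXiv:1801.02761.

[8] P. H. Baxendale, arXiv:2312.03962.

[9] C. Kuehn and J. van Winden, arXiv:2501.13565.

[10] K. K. Lin and L.-S. Young, Nonlinearity **21**, 899 (2008); M. Engel, J. S. W. Lamb, and M. Rasmussen, Commun. Math. Phys. **365**, 935 (2019); D. Chemnitz and M. Engel, Commun. Math. Phys. **402**, 1807 (2023).

[11] J. Guckenheimer, J. Math. Biol. **1**, 259 (1975); M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds* (Springer, 1977).

[12] L. Arnold, *Random Dynamical Systems* (Springer, 1998), Chap. 6.

[13] J. T. C. Schwabedal and A. Pikovsky, Phys. Rev. Lett. **110**, 204102 (2013); A. Cao, B. Lindner, and P. J. Thomas, SIAM J. Appl. Math. **80**, 422 (2020).

[14] O. Butterley and C. Liverani, J. Mod. Dyn. **1**, 301 (2007); S. Dyatlov and M. Zworski, Nonlinearity **28**, 3511 (2015).

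[15] L. Arnold, G. Papanicolaou, and V. Wihstutz, SIAM J. Appl. Math. **46**, 427 (1986).

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012).

[17] G. P. Krishnan, M. Bazhenov, and A. Pikovsky, arXiv:1306.1010.

[18] R. Hermann and A. J. Krener, IEEE Trans. Autom. Control **22**, 728 (1977).

[19] J. Norris, in *Séminaire de Probabilités XX*, Lecture Notes in Mathematics **1204** (Springer, 1986), p. 101.

[20] D. Malicet, arXiv:2006.15397.

[21] H. Nakao, K. Arai, and Y. Kawamura, Phys. Rev. Lett. **98**, 184101 (2007).
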